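# The Optimal Exponent of Covert Best Arm Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent must find the best arm of a Gaussian bandit with error probability below $\delta$, while an adversary's observations stay within relative entropy $\eta$ of those produced by an idle agent. Chang and Bloch showed that the ratio of $\log(1/\delta)$ to the square root of the expected stopping time can reach $\sqrt{2\eta}\,\Gamma$, where $\Gamma$ depends on the instance, and that almost surely convergent policies do no better. We determine the optimum over all policies. It equals $G(\eta)\sqrt{2\eta}\,\Gamma$, where $G$ is defined by a scalar Brownian problem that does not involve the bandit. We prove that $1<G(\eta)<3/2$ for every $\eta$, and that $G(\eta)\to3/2$ as $\eta\to0$. One policy attains the optimum on all instances and is covert over an infinite horizon. We also obtain the exact exponent when the expected stopping time is replaced by a quantile.**

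## I. Introduction

In best arm identification with fixed confidence, a player samples the arms of a bandit until she can name the one with the largest mean. The first-order behavior of the stopping time is well understood. A change of measure gives a lower bound, and tracking the optimal sampling proportions until a likelihood ratio test succeeds attains it [1], [2, Ch. 33]. If the sampling must be hidden from an observer, the square-root law of covert communication [3], [4] applies, and only about $\sqrt n$ of $n$ time steps can be used.

Chang and Bloch [5] formulated this covert problem. They proved that the exponent $\sqrt{2\eta}\,\Gamma$ is achievable, with a matching converse for policies whose sampling distribution becomes fixed after a short initial period. In [6] they obtained the same lower bound for a quantile of the stopping time, and the converse there also restricts the policy. Lo and Bloch [7] studied covert quickest change detection, where a constant sensing probability is second-order optimal under a budget that upper bounds the relative entropy. In communication, hiding the time of a transmission among many slots is known to increase the number of covert bits per slot used [8], [9].

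We remove the restriction on policies and find that the answer changes. Our policy borrows random timing from [8], [9]. Here the agent (Alice) pays for the time she spends waiting, so she should favor early times as far as the adversary (Willie) allows. The main step is to show that the choice of arms and the choice of times separate exactly, even for arbitrary adaptive policies. The first choice gives $\Gamma$ and the second gives $G(\eta)$. For small $\eta$, the optimal expected stopping time is close to $4/9$ of the one in [5].

## II. Notation

There are $K\ge2$ effective arms and a null arm $0$. A bandit $\nu\in\mathcal E_{\mathcal N}$ has $\nu_0=\mathcal N(0,1)$ and $\nu_k=\mathcal N(\mu_k,1)$, and we identify it with $\mu\in\mathbb R^K$. The bandits with a unique best effective arm form the open set $\mathcal E^\circ$. The vector $N(t)$ counts the pulls of each effective arm up to time $t$. We write $L=\log(1/\delta)$, $\ell=\lceil L\rceil$, $|x|^+=\max(x,0)$, and $\mathbf 1$ for the all-ones vector. For $w\in\mathbb R_+^K$, let

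$$I(w,\mu)\triangleq\max_i\min_{k\ne i}\frac{w_iw_k}{2(w_i+w_k)}\big(|\mu_i-\mu_k|^+\big)^2,\tag{1}$$

with $0/0=0$. This function is jointly continuous. In $w$ it is concave, nondecreasing and homogeneous of degree one. On $\mathcal E^\circ$ it is the infimum of $\sum_kw_kD(\nu_k\|\nu_k')$ over bandits $\nu'$ with another best arm [2, Ch. 33].

We write $\xi$ for a standard Gaussian vector and $W$ for a standard Brownian motion, each independent of any shift added to it. Let $\chi_2(P\|Q)=\int(dP/dQ-1)^2dQ$, which is at least $D(P\|Q)$. The Donsker–Varadhan inequality states that

$$D(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F\tag{2}$$

whenever $\mathbb E_Qe^F<\infty$ and the negative part of $F$ is $P$-integrable. If $Z'$ is measurable with respect to a $\sigma$-field $\mathcal G$, the chain rule and convexity give

$$D(P_{Z'Z''}\|Q'\otimes Q'')\le D(P_{Z'}\|Q')+\mathbb E\,D(P_{Z''|\mathcal G}\|Q'').\tag{3}$$

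## III. Problem Formulation

The model is that of [5]. At time $t$, Alice chooses $A_t\in[0;K]$ from her own past and observes $X_t\sim\nu_{A_t}$. Willie observes $Z_t\sim q_{A_t}$. Given the arms, his observations are independent of each other and of Alice's, as in [6, Eq. (1)]. Alice knows $q$ but not $\nu$. She stops at a time $\tau\ge1$, outputs an arm $\psi$, and pulls the null arm afterwards. Our converse does not depend on what she does after $\tau$. She may use private randomness, which a single null pull would supply in any case.

Call an arm *visible* if it belongs to $\mathcal V=\{k:q_k\ne q_0\}$. We assume only that $\chi_2(q_k\|q_0)<\infty$ for all $k$ and that $q_0$ is not a mixture of $\{q_k\}_{k\in\mathcal V}$. Every unit-variance Gaussian $q$ qualifies, because such a mixture has second moment greater than one about the mean of $q_0$.

A policy $\lambda$ specifies Alice's behavior for every $\delta\in(0,1)$. Let $D_n=D(P_{Z^n}\|q_0^{\otimes n})$, which is nondecreasing in $n$. The class $\Lambda(\eta)$ consists of the policies such that, for all $\nu\in\mathcal E_{\mathcal N}$,

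$$\mathbb P_\nu(\tau<\infty,\ \psi\text{ is not a best arm})<\delta,\tag{4}$$

$$\lim_{\delta\to0}\mathbb P_\nu(D_n<\eta\text{ for all }n\le\tau)=1.\tag{5}$$

For $\nu\in\mathcal E^\circ$, the exponent and its optimal value are

$$\gamma_{\nu,q}(\lambda)=\liminf_{\delta\to0}\frac{L}{\sqrt{\mathbb E_\nu\tau}},\qquad\gamma^*_{\nu,q}=\sup_{\lambda\in\Lambda(\eta)}\gamma_{\nu,q}(\lambda).$$

Put $g_k=dq_k/dq_0-1$, $g_w=\sum_kw_kg_k$ and $\|w\|_q=\|g_w\|_{L^2(q_0)}$. Define

$$\Gamma=\Gamma(\mu)\triangleq\sup\{I(w,\mu):w\in\mathbb R_+^K,\ \|w\|_q\le1\}\in(0,\infty].$$

In [5] all arms are visible. Homogeneity then gives

$$\Gamma=\max_{\bar P}\frac{I(\bar P,\mu)}{\sqrt{\chi_2(\sum_k\bar P(k)q_k\|q_0)}},$$

where $\bar P$ ranges over distributions on $[1;K]$, and [5, Thm. 2] reads $\gamma^*_{\nu,q}\ge\sqrt{2\eta}\,\Gamma$.

**Definition 1** (Schedule)**.** *A schedule is a random process $(H_t)_{t\ge0}$ with continuous nondecreasing paths in $[0,1]$ and $H_0=0$. Its completion time is $T=\inf\{t:H_t=1\}$. Let*

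$$V(\eta)\triangleq\inf\{\mathbb ET:D(P_{H+W}\|P_W)\le\eta\},\qquad G(\eta)\triangleq\frac1{\sqrt{2\eta V(\eta)}}.$$

The next two theorems show that $\gamma^*_{\nu,q}=G(\eta)\sqrt{2\eta}\,\Gamma$.

**Theorem 2.** *For every $\eta>0$ there is a policy $\lambda\in\Lambda(\eta)$ such that*

$$\gamma_{\nu,q}(\lambda)\ge G(\eta)\sqrt{2\eta}\,\Gamma(\mu)\quad\text{for all }\nu\in\mathcal E^\circ.$$

*It satisfies $\sup_nD_n<\eta$ for every $\delta$ and every $\nu\in\mathcal E_{\mathcal N}$.*

**Theorem 3.** *For every $\lambda\in\Lambda(\eta)$ and every $\nu\in\mathcal E^\circ$,*

$$\gamma_{\nu,q}(\lambda)\le G(\eta)\sqrt{2\eta}\,\Gamma(\mu).$$

We have no closed form for $G$. Lemma 7 approximates $V$ by convex programs with explicit errors, and the following theorem describes the size of the gain.

**Theorem 4.** *The function $G$ is nonincreasing, and $1<G(\eta)<3/2$ for all $\eta>0$. Moreover,*

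$$G(\eta)=\frac32-\Theta(\sqrt\eta)\quad(\eta\to0),\qquad G(\eta)=1+\frac{\log\eta+O(1)}{4\eta}\quad(\eta\to\infty),$$

*and for every $\Delta>0$,*

$$V(\eta)\le\frac{4\Delta(e^{1/\Delta}-1)}{9(e^{2\eta}-1)}+\Delta.\tag{6}$$

For example, $\Delta=4$ gives $G(0.01)>1.31$, and $\Delta=10$ gives $G(0.001)>1.43$.

The formulation in [6] fixes $\kappa\in(0,1)$ and uses the quantile $\tau_\kappa=\inf\{a:\mathbb P_\nu(\tau>a)<\kappa\}$. Let $\gamma^*_\kappa$ be the supremum of $\liminf_{\delta\to0}L/\sqrt{\tau_\kappa}$ over policies satisfying (4) and $\limsup_{\delta\to0}D_{\tau_\kappa}\le\eta$. By [6, Thm. 3], $\gamma_\kappa^*\ge\sqrt{2\eta}\,\Gamma$.

**Theorem 5.** *For $\nu\in\mathcal E^\circ$, we have $\gamma_\kappa^*=a_\kappa\Gamma$, where $a_\kappa$ is the unique positive solution of*

$$D\big(\kappa\mathcal N(0,1)+(1-\kappa)\mathcal N(a,1)\,\big\|\,\mathcal N(0,1)\big)=\eta.$$

*It satisfies $\sqrt{2\eta/(1-\kappa)}\le a_\kappa\le\sqrt{2\eta}/(1-\kappa)$.*

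Informally, $H_t$ is the fraction of the required evidence that Alice has gathered after $tL^2/\Gamma^2$ steps, and Willie sees this progress in Brownian noise. The policy of [5] corresponds to $H_t=\min(2\eta t,1)$, which has divergence $\eta$ and $T=1/(2\eta)$. When $\eta$ is small, Alice can instead do all her work in a relatively short interval that Willie cannot locate. If its position has density $p$, the divergence is about $\frac12\int p^2$. The best density is triangular and has mean $2/(9\eta)$, which accounts for the factor $3/2$. By Theorem 5, the constant of [5] becomes optimal among all policies when Alice must meet a deadline with probability close to one.

## IV. Proof of Theorem 2

We begin by discretizing schedules. For a random vector $\theta$, let $\mathsf D(\theta)=D(P_{\theta+\xi}\|P_\xi)$.

A *plan* $(\Delta,M,U)$ consists of a slot length $\Delta>0$, an integer $M\ge1$, and a random vector $U\in\mathbb R_+^M$ with $\sum_jU_j\le1$. Let $J$ be the first $j$ with $U_1+\dots+U_j=1$, and let $J=M+1$ if there is none. The *cost* of the plan is $\Delta\mathbb EJ$, and its *leakage* is $\mathsf D(U/\sqrt\Delta)$. It is *complete* if $J\le M$ almost surely.

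Let $V_{\Delta,M}$ be the infimum of the cost over plans with these parameters and leakage at most $\eta$. This is a convex program in the law of $U$. The next two lemmas are proved in Appendix A.

**Lemma 6.** *Let $\theta$ be a bounded random vector.*

*(a) If $0\le\theta\le\theta'$ coordinatewise, then $\mathsf D(\theta)\le\mathsf D(\theta')$.*

*(b) For $\rho\in[0,1]$, $\mathsf D(\rho\theta)\le\rho^2\mathsf D(\theta)$.*

*(c) If $\theta'$ is an independent copy of $\theta$, then $\mathsf D(\theta)\le\frac12\log\mathbb Ee^{\theta\cdot\theta'}$.*

**Lemma 7.** *$V(\eta)$ is the infimum of the costs of complete plans with leakage strictly below $\eta$. For all $\Delta$ and $M$,*

$$V_{\Delta,M}-\Delta\le V(\eta)\le V_{\Delta,M}\Big(1+\frac{V_{\Delta,M}}{\eta\Delta^2M}\Big).\tag{7}$$

Fix a plan, not necessarily complete, with leakage $\eta'<\eta$. Fix $\epsilon\in(0,1]$, $R\ge1$, and an integer $B\ge K$ with $\|\mathbf 1\|_q^2/B<\eta-\eta'$. Define

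$$\mathcal S_R=\{v\in\mathbb R_+^K:\|v\|_q\le1,\ \|v\|_1\le R\},\qquad\Gamma_R(\mu)=\max_{v\in\mathcal S_R}I(v,\mu).$$

The function $\Gamma_R$ is continuous, is positive on $\mathcal E^\circ$, and increases to $\Gamma$ as $R\to\infty$.

The policy uses a preliminary sample to select a design, as in [10], and stops with the likelihood ratio statistic of [1]. It proceeds in *batches*. The length of a batch and its sampling probabilities are fixed when it starts. Arms are then drawn independently, and the null arm receives the remaining probability.

Let $N$ and $\bar X$ be the counts and sample means of one batch alone, with $\bar X_k=0$ if $N_k=0$. The batch *passes at level $r$* if

$$I(N,\bar X)>\beta_r\triangleq\big(\sqrt{L+r+1}+\sqrt{K/2}\big)^2.$$

**Algorithm 1: Covert Identification with a Random Schedule**

1. *Pilot.* For $n_0=\lceil\ell^{3/2}\rceil$ steps, pull each effective arm with probability $1/\ell$. Call the sample means $\hat\mu$.
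2. *Design.* Let $\hat v$ be the lexicographically first maximizer of $I(\cdot,\hat\mu)$ on $\mathcal S_R$. Let $\hat\Gamma$ be the point of $[L^{-1/8},L^{1/2}]$ nearest to $\Gamma_R(\hat\mu)$. Set $b=\lceil(1+\epsilon)^4\Delta L^2/\hat\Gamma^2\rceil$.
3. *Main batch.* Draw $U$ independently of the past. For $j=1,\dots,\min(J,M)$, run a slot of $b$ steps in which arm $k$ has probability $U_j\hat v_k/\sqrt{\Delta b}$. If $J\le M$ and this batch passes at level $0$, stop. Otherwise stay idle until time $n_0+Mb$.
4. *Fallback.* For $r=1,2,\dots$, run a batch of $B8^r\ell^2$ steps in which each effective arm has probability $1/(B4^r\ell)$. Stop if it passes at level $r$.

*Output:* the arm with the largest sample mean in the batch that passed.

Since $b\ge\Delta L$, the sampling probabilities are valid for small $\delta$. Put $\bar b=(1+\epsilon)^4\Delta L^2/\Gamma_R(\mu)^2$.

**Proposition 8.** *For all sufficiently small $\delta$, Algorithm 1 satisfies (4) and $\sup_\nu\sup_nD_n<\eta$. Uniformly on compact subsets of $\mathcal E^\circ$,*

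$$\mathbb P_\nu\big(J\le M,\ \tau>(1+\epsilon)\bar bJ\big)\to0,\tag{8}$$

*and, if the plan is complete, $\mathbb E_\nu\tau\le(1+o(1))\,\bar b\,\mathbb EJ$.*

The following subsections prove the proposition and deduce Theorem 2.

### A. Confidence Analysis

Condition on the past and on the arms drawn in a batch. The variables $\sqrt{N_k}(\bar X_k-\mu_k)$ with $N_k>0$ are then independent standard Gaussians. Suppose the batch passes at level $r$ with output $i$, although $\mu_k>\mu_i$ for some $k$. By the Cauchy–Schwarz inequality,

$$2\beta_r<\frac{N_iN_k}{N_i+N_k}(\bar X_i-\bar X_k)^2\le N_i(\bar X_i-\mu_i)^2+N_k(\bar X_k-\mu_k)^2.$$

Gaussian concentration in $\mathbb R^K$ gives $\mathbb P(\|\xi\|_2>\sqrt K+\sqrt{2x})\le e^{-x}$. The event above therefore has probability at most $\delta e^{-r-1}$. Summing over $r\ge0$ bounds the error probability by $\delta/(e-1)<\delta$.

### B. Divergence Analysis

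Bounding the divergence conditionally on $U$ would lose the entire gain. We instead use the following lemma, proved in Appendix B. Let $P_{b,v}$ be the law, averaged over $U$, of Willie's $Mb$ observations after the pilot, given the slot length $b$ and the design $\hat v=v$. Since $U_j=0$ for $j>J$, this law depends neither on $\nu$ nor on the outcome of the test.

**Lemma 9.** $\displaystyle\limsup_{b\to\infty}\sup_{v\in\mathcal S_R}D(P_{b,v}\|q_0^{\otimes Mb})\le\eta'$.

A step in which each effective arm has probability $p$ contributes divergence at most $p^2\|\mathbf 1\|_q^2$. The pilot thus contributes $O(L^{-1/2})$.

Apply (3) with $\mathcal G$ generated by the whole history of the pilot. Given $\mathcal G$, the main window and all fallback windows are deterministic intervals. Apply (3) again at the start of each fallback window, now conditioning on the entire past. In window $r$, either Alice has stopped and the contribution is zero, or the contribution is at most

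$$B8^r\ell^2\,\frac{\|\mathbf 1\|_q^2}{(B4^r\ell)^2}=2^{-r}\frac{\|\mathbf 1\|_q^2}{B}.$$

Hence, for all $n$ and $\nu$,

$$D_n\le O(L^{-1/2})+\sup_{b\ge\Delta L}\sup_{v\in\mathcal S_R}D(P_{b,v}\|q_0^{\otimes Mb})+\frac{\|\mathbf 1\|_q^2}{B}.$$

The right side does not depend on $n$ or $\nu$. By Lemma 9 and the choice of $B$, it is below $\eta$ for small $\delta$.

### C. Characterization of Exponent

All estimates here are uniform over $\mu$ in a compact set $\mathcal C\subset\mathcal E^\circ$. Suppose a batch has expected counts $sv$, where $0<c_0\le v_k\le R$ for all $k$. Then $\operatorname{Var}N_k\le sR$, and $\bar X_k$ has conditional variance $1/N_k$ when $N_k>0$. For fixed $x>0$, Chebyshev's inequality gives

$$\mathbb P\big(\|N/s-v\|_\infty>x\ \text{ or }\ \|\bar X-\mu\|_\infty>x\big)=O(1/s).\tag{9}$$

*Pilot.* Here $v=\mathbf 1$ and $s\ge\sqrt L$. Fix $x>0$. By (9) and the uniform continuity of $I$ on compact sets, both $\hat\Gamma$ and $I(\hat v,\mu)$ lie within $x$ of $\Gamma_R(\mu)$, except with probability $O(L^{-1/2})$. The clipping of $\hat\Gamma$ ensures that $b/\bar b=O(L^{1/4})$ always. Therefore

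$$\mathbb E|b/\bar b-1|\to0.\tag{10}$$

*Main batch.* Take $x$ small and work on the preceding event. Then $I(\hat v,\mu)\ge\hat\Gamma/(1+\epsilon)$, and $I(\hat v,\mu)$ is bounded away from zero. By (1), so is every coordinate of $\hat v$.

Given the pilot and a value of $U$ with $J\le M$, the expected counts are $s\hat v$, where $s=\sqrt{b/\Delta}\ge(1+\epsilon)^2L/\hat\Gamma$. Thus $sI(\hat v,\mu)\ge(1+\epsilon)L$. By (9), the ratio of $I(N,\bar X)$ to $sI(\hat v,\mu)$ tends to one in probability, while $\beta_0/L\to1$. If $E_{\rm f}$ is the event that the fallback is used, it follows that

$$\mathbb P(J\le M,\ E_{\rm f})\to0.$$

Outside $E_{\rm f}$ we have $\tau=n_0+bJ$. Together with (10), this proves (8).

*Fallback.* Round $r$ has $v=\mathbf 1$, $s=2^r\ell$ and $\beta_r\le2(\ell+r+1)+K$. By (9), there is an $r_0$, independent of $\delta$, such that each round $r\ge r_0$ fails with conditional probability at most $1/16$. The conditional expected duration of the fallback is therefore at most

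$$B\ell^2\sum_{r\ge1}8^r16^{-|r-r_0|^+}=O(L^2).$$

For a complete plan, $\mathbb P(E_{\rm f})\to0$. Since $b$ and $J$ are independent, (10) gives

$$\mathbb E\tau\le n_0+\mathbb Eb\,\mathbb EJ+M\,\mathbb E[b\,1_{E_{\rm f}}]+\mathbb P(E_{\rm f})\,O(L^2)=(1+o(1))\,\bar b\,\mathbb EJ.$$

This completes the proof of Proposition 8.

To prove Theorem 2, use Lemma 7 to choose complete plans with leakage below $\eta$ and costs $y_i\to V(\eta)$. Let $\lambda_i$ be Algorithm 1 for the $i$th plan, with $\epsilon=1/i$ and $R=i$. Take compact sets $\mathcal C_i$ increasing to $\mathcal E^\circ$. There is a strictly decreasing sequence $\delta_i\to0$ such that, for $\delta\le\delta_i$, the policy $\lambda_i$ satisfies (4), $\sup_\nu\sup_nD_n<\eta$, and

$$\mathbb E_\nu\tau\le(1+1/i)^5\,y_iL^2/\Gamma_i(\mu)^2\quad\text{on }\mathcal C_i.$$

Let $\lambda$ run $\lambda_i$ when $\delta\in(\delta_{i+1},\delta_i]$. When $\delta>\delta_1$, let it run only the fallback of $\lambda_1$, whose error and divergence bounds hold for every $\delta$. Then $\lambda\in\Lambda(\eta)$, and $\limsup_{\delta\to0}\mathbb E_\nu\tau/L^2\le V(\eta)/\Gamma^2$ on $\mathcal E^\circ$, also when $\Gamma=\infty$. Since $V(\eta)^{-1/2}=G(\eta)\sqrt{2\eta}$, the theorem follows. ∎

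## V. Proof of Theorem 3

Fix $\nu\in\mathcal E^\circ$ with best arm $1$. We may assume $\Gamma<\infty$, so that $\mathcal V\ne\emptyset$. We first construct a single statistic whose drift dominates the evidence gathered by Alice, whichever arms she pulls.

**Lemma 10.** *There is a function $g$ with mean zero and variance one under $q_0$ such that the numbers $c_k=\Gamma\int g\,dq_k$ have the following properties.*

*(a) $c_k\ge0$ for all $k$, and $c_k=0$ for $k\notin\mathcal V$.*

*(b) If $w\in\mathbb R_+^{\mathcal V}$ and $c\cdot w<x$, there is a $\mu'$ that agrees with $\mu$ outside $\mathcal V$, does not have arm $1$ as a best arm, and satisfies $\sum_{k\in\mathcal V}w_k(\mu_k-\mu_k')^2/2<x$.*

*Proof.* The set $C=\{w\in\mathbb R_+^K:I(w,\mu)\ge1\}$ is nonempty and convex, and $\|w\|_q\ge1/\Gamma$ on $C$. Let $h$ be the element of least norm in the $L^2(q_0)$ closure of $\{g_w:w\in C\}$, and put $g=h/\|h\|$. The projection theorem gives $\langle g,g_w\rangle\ge\|h\|\ge1/\Gamma$ on $C$. Since $\int g\,dq_k=\langle g,g_k\rangle$, this says that $c\cdot w\ge1$ on $C$. As $C+\mathbb R_+^K\subset C$, we get $c\ge0$. Since $g_k=0$ outside $\mathcal V$, (a) follows.

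By homogeneity, $I(w,\mu)\le c\cdot w$ on $\mathbb R_+^K$. For (b), increase $w$ slightly so that its coordinates are positive. Set $r_k=1/w_k$ on $\mathcal V$ and $r_k=0$ elsewhere. Sending the weights outside $\mathcal V$ to infinity shows that some $k\ne1$ has $r_1+r_k>0$ and

$$\frac{(\mu_1-\mu_k)^2}{2(r_1+r_k)}\le c\cdot w<x.$$

Choose $d>\mu_1-\mu_k$ with $d^2/(2(r_1+r_k))<x$. Lower $\mu_1$ by $dr_1/(r_1+r_k)$ and raise $\mu_k$ by $dr_k/(r_1+r_k)$. The resulting $\mu'$ has $\mu_k'>\mu_1'$, and the sum in (b) equals $d^2/(2(r_1+r_k))$. ∎

The next proposition extracts a plan from an arbitrary policy.

**Proposition 11.** *Let a policy satisfy (4), and let $n_\delta\in\mathbb N\cup\{\infty\}$ satisfy $\limsup_{\delta\to0}\sup_{n\le n_\delta}D_n\le\eta$. Fix $\Delta$ and $M$, and put $b=\lceil\Delta L^2/\Gamma^2\rceil$. There are a plan $(\Delta,M,U)$ with leakage at most $\eta$ and a sequence $\delta\to0$ along which*

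$$\limsup\mathbb P_\nu\big(\tau\le\min(jb,n_\delta)\big)\le\mathbb P(J\le j),\qquad j\in[1;M].\tag{11}$$

*Proof.* Let $n=\min(Mb,n_\delta)$ and $N_{\mathcal V}=\sum_{k\in\mathcal V}N_k(n)$.

*Step 1: visible pulls are few.* By compactness and the assumption on $q$, every mixture of $\{q_k\}_{k\in\mathcal V}$ is at $L^1$ distance at least some $\rho>0$ from $q_0$. Let $\bar P_Z=\frac1n\sum_{t\le n}P_{Z_t}$. The single-letter bound of [3], [4] and Pinsker's inequality give

$$D_n\ge\sum_{t\le n}D(P_{Z_t}\|q_0)\ge nD(\bar P_Z\|q_0)\ge\frac{\rho^2(\mathbb EN_{\mathcal V})^2}{2n}.$$

Since $n=O(L^2)$, we obtain

$$\mathbb EN_{\mathcal V}=O(L).\tag{12}$$

*Step 2: stopping requires enough evidence.* We claim that, for every $\epsilon\in(0,1/3)$,

$$\mathbb P_\nu\big(\tau\le n,\ c\cdot N(\tau)\le(1-3\epsilon)L\big)\to0.\tag{13}$$

Fix $R$. By Lemma 10(b), the compact set $\{w\in\mathbb R_+^{\mathcal V}:\|w\|_1\le R,\ c\cdot w\le1-3\epsilon\}$ is covered by finitely many open sets $\{w:w\cdot d'<1-2\epsilon\}$. Here $d_k'=(\mu_k-\mu_k')^2/2$ for an alternative $\mu'$ supplied by that lemma.

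For each such $\mu'$ we change measure as in [11]. The log-likelihood ratio of $\mu$ against $\mu'$ at time $\tau\wedge n$ is $N(\tau\wedge n)\cdot d'+\Xi$, where

$$\Xi=\sum_{t\le\tau\wedge n,\ A_t\in\mathcal V}(\mu_{A_t}-\mu'_{A_t})(X_t-\mu_{A_t}).$$

This is a stopped martingale under $\nu$, and $\mathbb E_\nu\Xi^2=O(L)$ by (12). Let $E$ be the event that $\tau\le n$, $\psi=1$ and $N(\tau)\cdot d'<(1-2\epsilon)L$. By (4), $\mathbb P_{\nu'}(E)<\delta$. Hence

$$\mathbb P_\nu(E)\le\mathbb P_\nu(\Xi>\epsilon L)+e^{(1-\epsilon)L}\delta=O(1/L)+e^{-\epsilon L}.$$

Also, $\mathbb P_\nu(\tau\le n,\psi\ne1)<\delta$, and $\mathbb P_\nu(N_{\mathcal V}>RL)=O(1/R)$ by (12). Take a union bound, let $\delta\to0$, and then let $R\to\infty$. This proves (13).

*Step 3: Willie sees the evidence in independent Gaussian noise.* Let slot $j$ be the interval $((j-1)b,jb]$, and put

$$\tilde U_j=\frac1L\sum_{t\in\text{slot }j,\ t\le n,\ A_t\in\mathcal V}c_{A_t}\ \ge0.$$

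By (12), the vectors $\tilde U$ are tight. Pass to a sequence along which they converge in law to some $U^*$.

Take independent variables $Z_{t,a}\sim q_a$, independent of Alice's entire process. Set $\tilde Z_t=Z_{t,A_t}$ if $t\le n$ and $A_t\in\mathcal V$, and $\tilde Z_t=Z_{t,0}$ otherwise. Then $\tilde Z^{Mb}$ has law $P_{Z^n}\otimes q_0^{\otimes(Mb-n)}$. Define

$$Y_j=\frac1{\sqrt b}\sum_{t\in\text{slot }j}g(\tilde Z_t),\qquad Y_j^0=\frac1{\sqrt b}\sum_{t\in\text{slot }j}g(Z_{t,0}).$$

The vector $Y^0$ is independent of $\tilde U$ and converges in law to $\xi$.

For $k\in\mathcal V$, the differences $g(Z_{t,k})-g(Z_{t,0})$ are i.i.d. and integrable, with mean $c_k/\Gamma$. By the $L^1$ law of large numbers, for every $x>0$ there is a $C_x$ such that a centered sum of $m$ of them has $L^1$ norm at most $xm+C_x$. Conditioning on Alice's process yields

$$\mathbb E\Big|Y_j-Y_j^0-\frac{L}{\Gamma\sqrt b}\tilde U_j\Big|\le\frac{x\,\mathbb EN_{\mathcal V}+KC_x}{\sqrt b}.$$

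By (12), and because $x$ is arbitrary, the left side tends to zero. Thus $Y$ converges in law to $U^*/\sqrt\Delta+\xi$, with independent summands. Relative entropy is jointly lower semicontinuous under weak convergence. With data processing, this gives

$$\mathsf D(U^*/\sqrt\Delta)\le\liminf D(P_Y\|P_{Y^0})\le\limsup D_n\le\eta.$$

*Step 4: truncation.* Define $U$ by $\sum_{i\le j}U_i=\min(1,\sum_{i\le j}U_i^*)$. Then $0\le U\le U^*$, so the plan $(\Delta,M,U)$ has leakage at most $\eta$ by Lemma 6(a).

On the event $\tau\le\min(jb,n_\delta)$, we have $\sum_{i\le j}\tilde U_i\ge c\cdot N(\tau)/L$ because $c\ge0$. By (13) and the portmanteau theorem, the left side of (11) is at most $\mathbb P(\sum_{i\le j}U_i^*\ge1-3\epsilon)$. Letting $\epsilon\to0$ proves (11). ∎

Now let $\lambda\in\Lambda(\eta)$ and $y=\limsup_{\delta\to0}\Gamma^2\mathbb E_\nu\tau/L^2$. We must show that $y\ge V(\eta)$, and we may assume $y<\infty$. Take $n_\delta=\sup\{n:D_n<\eta\}$. Condition (5) says that $\mathbb P_\nu(\tau\le n_\delta)\to1$. The plan given by Proposition 11 therefore satisfies

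$$\mathbb EJ=1+\sum_{j=1}^M\mathbb P(J>j)\le1+\liminf\sum_{j=1}^M\mathbb P_\nu(\tau>jb)\le1+\limsup\frac{\mathbb E_\nu\tau}{b}\le1+\frac y\Delta.$$

Thus $V_{\Delta,M}\le y+\Delta$ for all $\Delta$ and $M$. In (7), let $M\to\infty$ and then $\Delta\to0$. We obtain $V(\eta)\le y$. ∎

## VI. Proof of Theorem 4

Multiplying the slot length of a plan by $\varrho\ge1$ multiplies its cost by $\varrho$. By Lemma 6(b), it divides the leakage by at least $\varrho$. Lemma 7 then gives $V(\eta/\varrho)\le\varrho V(\eta)$, so $G$ is nonincreasing. The other claims follow from two constructions and two lower bounds on $V$.

### A. A Random Slot

Let $U$ be the $j$th unit vector with probability $p_j=2(M+1-j)/(M(M+1))$, for $j\in[1;M]$. Then

$$\mathbb EJ=\frac{M+2}3,\qquad\sum_jp_j^2=\frac{2(2M+1)}{3M(M+1)}<\frac4{3M}.$$

By Lemma 6(c), the leakage is at most $\frac12\log\big(1+(e^{1/\Delta}-1)\sum_jp_j^2\big)$. This is below $\eta$ for

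$$M=\Big\lceil\frac{4(e^{1/\Delta}-1)}{3(e^{2\eta}-1)}\Big\rceil.$$

The cost $\Delta(M+2)/3$ then gives (6). Taking $\Delta=\eta^{-1/2}$, we get

$$V(\eta)\le\frac2{9\eta}+O(\eta^{-1/2})\qquad(\eta\to0).\tag{14}$$

### B. A Quadratic Test

Consider a schedule with divergence at most $\eta$ and $\mathbb ET<\infty$. Put

$$x=\frac2{3\eta},\qquad m=\max(22,\lceil\sqrt x\rceil),\qquad\Delta=\frac xm.$$

Let $U_j=H_{j\Delta}-H_{(j-1)\Delta}$ for $j\in[1;2m]$, and let $u=\max_jU_j$. Define

$$Q\triangleq T-\int_0^x(1-H_t)\,dt\ \ge\int_0^TH_t\,dt\ \ge0.$$

We claim that $Q\ge\Delta(1-2u)$. If $T>2x$, then $Q\ge x\ge\Delta$. If $T<\Delta$, then $u=1$. In the remaining case, two slots cover $[T-\Delta,T]$, so $H_t\ge1-2u$ on that interval, and the claim follows. Since $1-2u\ge\frac12-2u^2$, for $\epsilon=1/256$ we obtain

$$Q\ge\epsilon Q\ge\epsilon\Delta\Big(\frac12-2\sum_jU_j^2\Big).\tag{15}$$

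Let $\alpha=2/x^2$ and consider the path functional

$$F(z)=\alpha\int_0^xz_t\,dt+2\alpha\epsilon\Delta\sum_{j=1}^{2m}\big((z_{j\Delta}-z_{(j-1)\Delta})^2-\Delta\big).$$

By (15), $\mathbb EF(H+W)\ge\alpha(x+\epsilon\Delta/2-\mathbb ET)$.

Let $\xi_1,\dots,\xi_{2m}$ be the normalized increments of $W$. The linear part of $F(W)$ can be written as $\sum_{j=0}^{2m}a_j\xi_j$, where $\xi_0$ is a further independent standard Gaussian and $\sum_ja_j^2=\alpha^2x^3/3$. The quadratic part is $\zeta\sum_{j\ge1}(\xi_j^2-1)$ with $\zeta=4\epsilon/m^2\le1/4$. We have

$$\log\mathbb Ee^{a\xi_1+\zeta(\xi_1^2-1)}=\frac{a^2}{2(1-2\zeta)}-\zeta-\frac12\log(1-2\zeta)\le\frac{a^2}2(1+4\zeta)+2\zeta^2.$$

Hence $\log\mathbb Ee^{F(W)}\le(1+4\zeta)\alpha^2x^3/6+4m\zeta^2$. Apply (2), using $\eta/\alpha=\alpha x^3/6=x/3$ and $x\le m^2$. This gives

$$\mathbb ET\ge\frac x3+\epsilon\Delta\Big(\frac12-\frac{16}{3m}-32\epsilon\Big)\ge\frac2{9\eta}+\frac{\Delta}{2048}.\tag{16}$$

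Thus $G(\eta)<3/2$ for every $\eta$. As $\eta\to0$ we have $\Delta=\Theta(\eta^{-1/2})$, so (14) and (16) give $G(\eta)=3/2-\Theta(\sqrt\eta)$.

### C. A Random Rate

For $a>0$, the Cameron–Martin formula shows that $(W_t+\min(at,1))_{t\ge0}$ has density $f_a(z)=\exp(az_{1/a}-a/2)$ with respect to $P_W$. A Gaussian integral gives $\int\sqrt{f_af_{a'}}\,dP_W=e^{-|a-a'|/8}$.

Let $S,S'$ be independent and uniform on $[s-d,s+d]$, where $0<d<s$, and take $H_t=\min(St,1)$. The quantity $\phi(d)=\mathbb Ee^{-|S-S'|/8}$ does not depend on $s$. It satisfies $\phi(d)\le8/d$, and $\phi(d)=1-d/12+O(d^2)$ as $d\to0$.

The following computation is the classical cutoff-rate bound on mutual information [12, Ch. 5]. Put $\bar f=\mathbb E_Sf_S$ and $\Psi=\mathbb E_S\sqrt{f_S}$, and write

$$\log\bar f=\log f_S+\log\frac{\bar f}{\Psi\sqrt{f_S}}+\log\frac{\Psi}{\sqrt{f_S}}.$$

The pair $(S,H+W)$ has density $f_S$ with respect to $P_S\otimes P_W$. Under its law, the first term has mean $s/2$, and the two ratios have means $1$ and $\phi(d)$. By Jensen's inequality,

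$$D(P_{H+W}\|P_W)\le s/2+\log\phi(d).$$

By symmetry of $S$ about $s$, $\mathbb ET=\mathbb E[1/S]\le s/(s^2-d^2)$. For $0<d<2\eta$, choose $s=2\eta-2\log\phi(d)$. Then

$$\frac1{V(\eta)}\ge2\eta-2\log\phi(d)-\frac{d^2}{2\eta}.$$

For small $d$, the right side is $2\eta+d/6+O(d^2)$. Hence $G(\eta)>1$ for every $\eta$. For large $\eta$, the choice $d=\sqrt\eta$ gives

$$1/V(\eta)\ge2\eta+\log\eta-O(1).\tag{17}$$

### D. A Mixture Test

Let $s=1/V(\eta)$ and $f_0=1$, and define

$$p_i=\exp\Big(-\frac i2-\frac{s^2}{2(i+1)}\Big),\qquad F=\log\sum_{i\ge0}p_if_i\ \ge\log p_0.$$

Consider a schedule with divergence at most $\eta$ and $\mathbb ET<\infty$. Condition on $H$ and take $i=\lfloor1/T\rfloor$. If $i\ge1$, then $H_{1/i}=1$. So for every value of $i$, the conditional mean of $\log f_i(H+W)$ is $i/2$. Keeping only this term of the sum,

$$\mathbb E[F(H+W)\mid H]\ge-\frac{s^2}{2(i+1)}\ge-\frac{s^2T}2.$$

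Apply (2) and let $\mathbb ET$ decrease to $1/s$. We get $\eta\ge-s/2-\log\sum_ip_i$. Moreover,

$$\sum_{i\ge0}p_i=e^{1/2-s}\sum_{i\ge1}e^{-(i-s)^2/(2i)}\le e^{1/2-s}\big(9+2\sqrt{\pi s}\big),$$

because the summand is at most $e^{-(i-s)^2/(4s)}$ for $i\le2s$ and at most $e^{-i/8}$ for $i>2s$. Thus

$$s\le2\eta+1+2\log\big(9+2\sqrt{\pi s}\big).$$

By (16), $s\le9\eta/2$. Together with (17), this gives $1/V(\eta)=2\eta+\log\eta+O(1)$ as $\eta\to\infty$, which is the stated expansion of $G$. ∎

## VII. Proof of Theorem 5

Let $d_\kappa(a)$ be the divergence in the statement. It equals $\mathsf D(aU_1)$ for $U_1\sim\mathrm{Bernoulli}(1-\kappa)$, and it is continuous in $(a,\kappa)$ by dominated convergence. Inequality (2) with a linear $F$, and convexity, give

$$(1-\kappa)^2a^2/2\le d_\kappa(a)\le(1-\kappa)a^2/2.$$

By Lemma 6(b), $d_\kappa$ is strictly increasing. Hence $a_\kappa$ exists, is unique, and obeys the stated bounds.

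For achievability, take $0<a<a_\kappa$ and $0<\kappa'<\kappa$ with $d_{\kappa'}(a)<\eta$. Apply Proposition 8 to the plan with $M=1$, $\Delta=a^{-2}$ and $U_1\sim\mathrm{Bernoulli}(1-\kappa')$. By (8), $\tau_\kappa\le(1+\epsilon)^5L^2/(a\Gamma_R)^2$ for small $\delta$. Letting $\epsilon\to0$, $R\to\infty$ and $a\to a_\kappa$ gives $\gamma_\kappa^*\ge a_\kappa\Gamma$.

For the converse, let $\Gamma<\infty$, and suppose an admissible policy has exponent greater than $a\Gamma$ for some $a>0$. Apply Proposition 11 with $M=1$, $\Delta=a^{-2}$ and $n_\delta=\tau_\kappa$. For small $\delta$ we have $\tau_\kappa\le b$, and $\mathbb P_\nu(\tau\le\tau_\kappa)\ge1-\kappa$. The resulting plan therefore has $\mathbb P(U_1=1)\ge1-\kappa$, so $U_1$ can be coupled to dominate a $\mathrm{Bernoulli}(1-\kappa)$ variable. Lemma 6(a) gives $d_\kappa(a)\le\mathsf D(aU_1)\le\eta$. Hence $a\le a_\kappa$. ∎

## Appendix A: Proof of Lemmas 6 and 7

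*Proof of Lemma 6.* The log-density of $\theta+\xi$ with respect to $P_\xi$ is

$$F(z)=\log\mathbb E_\theta\exp\big(\theta\cdot z-\|\theta\|_2^2/2\big).$$

It is convex and Lipschitz, and $\mathbb Ee^{F(\xi)}=1$.

(a) If $\theta\ge0$, then $F$ is nondecreasing in each coordinate. By (2),

$$\mathsf D(\theta')\ge\mathbb EF(\theta'+\xi)\ge\mathbb EF(\theta+\xi)=\mathsf D(\theta).$$

(b) Let $Y=\theta+\xi\in\mathbb R^M$, and let $\xi'$ be an independent copy of $\xi$. Then $\rho Y+\sqrt{1-\rho^2}\,\xi'$ has the law of $\rho\theta+\xi$. With $h$ denoting differential entropy, Lieb's form of the entropy power inequality [13] states that

$$h\big(\rho Y+\sqrt{1-\rho^2}\,\xi'\big)\ge\rho^2h(Y)+(1-\rho^2)h(\xi').$$

Second moments combine with the same weights. The claim follows from the identity $D(P_Y\|P_\xi)=\frac12\mathbb E\|Y\|_2^2+\frac M2\log2\pi-h(Y)$.

(c) Chen [14, Thm. 1] proved that $\varphi(p)=p^{-1}\log\mathbb Ee^{pF(\xi)}$ is convex whenever $F$ is convex and these expectations are finite for all $p>0$. Here $\varphi(1)=0$, $\varphi'(1)=\mathsf D(\theta)$ and $\varphi(2)=\frac12\log\mathbb Ee^{\theta\cdot\theta'}$. Convexity gives $\varphi'(1)\le\varphi(2)-\varphi(1)$. ∎

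*Proof of Lemma 7.* The schedule $\min(2\eta t,1)$ shows that $V(\eta)<\infty$. We use three constructions.

*From a schedule to a plan.* Put $U_j=H_{j\Delta}-H_{(j-1)\Delta}$. By data processing, the leakage is at most $D(P_{H+W}\|P_W)$. Also $\Delta J\le T+\Delta$. This proves the first inequality in (7).

*From a complete plan to a schedule.* Interpolate the partial sums of $U$ linearly on the grid $j\Delta$, and keep $H$ equal to one afterwards. Then $T=\Delta J$. By the Cameron–Martin formula, the density of $P_{H+W}$ depends only on the first $M$ grid increments. So $D(P_{H+W}\|P_W)$ equals the leakage. Every complete plan with leakage at most $\eta$ therefore costs at least $V(\eta)$.

*From a plan to a complete plan.* Let a plan have cost $y$ and leakage at most $\eta$. Append the coordinate $U_{M+1}=1-\sum_{j\le M}U_j$, which completes the plan and leaves $J$ unchanged. By (3), the leakage increases by at most

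$$\frac{\mathbb EU_{M+1}^2}{2\Delta}\le\frac{\mathbb P(J=M+1)}{2\Delta}\le\frac{y}{2\Delta^2M}.$$

Now multiply the slot length by $\varrho=1+y/(\eta\Delta^2M)$. By Lemma 6(b), the leakage becomes strictly smaller than $\eta$, and the cost becomes $\varrho y$. Letting $y\downarrow V_{\Delta,M}$ proves the second inequality in (7).

Finally, $V_{\Delta,M}\le V(\eta)+\Delta$. Taking $\Delta$ small and then $M$ large, the last construction yields complete plans with leakage below $\eta$ and cost arbitrarily close to $V(\eta)$. ∎

## Appendix B: Proof of Lemma 9

The argument is Le Cam's local asymptotic normality (see [15, Ch. 7]) combined with a second-moment bound. Since $\mathcal S_R$ is compact, it suffices to consider sequences $b\to\infty$ and $v_b\to v$ in $\mathcal S_R$. Put $\theta=U/\sqrt\Delta$ and $\sigma=\|v\|_q\le1$. The density of $P_{b,v_b}$ with respect to $q_0^{\otimes Mb}$ is

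$$f^{(b)}=\mathbb E_\theta\prod_{j=1}^M\ \prod_{t\in\text{slot }j}\Big(1+\frac{\theta_jg_{v_b}(Z_t)}{\sqrt b}\Big).$$

Let the $Z_t$ be i.i.d. with law $q_0$. The function $g_{v_b}$ is a linear combination of the fixed, centered, square-integrable functions $g_k$, with convergent coefficients. Hence the vector with coordinates $Y_j=b^{-1/2}\sum_{t\in\text{slot }j}g_{v_b}(Z_t)$ converges in law to $\sigma\xi$. For the same reason, in probability,

$$\frac1b\sum_{t\in\text{slot }j}g_{v_b}(Z_t)^2\to\sigma^2,\qquad\frac1{\sqrt b}\max_{t\le Mb}|g_{v_b}(Z_t)|\to0.$$

Expand $\log(1+u)=u-u^2/2+O(|u|^3)$. The logarithm of the product equals $\theta\cdot Y-\sigma^2\|\theta\|_2^2/2$, up to an error that tends to zero in probability, uniformly over the bounded range of $\theta$. Therefore $f^{(b)}$ converges in law to

$$\mathbb E_\theta\exp\big(\sigma\theta\cdot\xi-\sigma^2\|\theta\|_2^2/2\big),$$

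which is the density of $P_{\sigma\theta+\xi}$ with respect to $P_\xi$, evaluated at $\xi$.

By Jensen's inequality,

$$\mathbb E\big(f^{(b)}\big)^2\le\mathbb E_\theta\prod_j(1+\theta_j^2/b)^b\le e^{1/\Delta}.$$

Thus $f^{(b)}\log f^{(b)}$ is uniformly integrable, and $D(P_{b,v_b}\|q_0^{\otimes Mb})\to\mathsf D(\sigma\theta)$. By Lemma 6(b), this limit is at most $\mathsf D(\theta)=\eta'$. ∎
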